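\documentclass[11pt]{article}

\usepackage[margin=1in]{geometry}
\usepackage{amsthm,amsmath,amssymb}
\usepackage{enumitem}
\usepackage[colorlinks,citecolor=blue,urlcolor=blue]{hyperref}

\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{example}[theorem]{Example}
\newtheorem*{remark}{Remark}

\newcommand{\R}{\mathbb R}
\newcommand{\E}{\mathbb E}
\newcommand{\Prb}{\mathbb P}
\newcommand{\sphere}{\mathbb S}
\newcommand{\dd}{\,\mathrm d}
\newcommand{\Beta}{\operatorname{Beta}}
\newcommand{\Span}{\operatorname{span}}
\newcommand{\proj}{\operatorname{proj}}
\newcommand{\Id}{\mathrm{Id}}
\newcommand{\Law}{\mathcal L}

\title{Universal Incidence Laws of Every Order:\\
Flats, Curvature, and Random Sections}
\author{Claude}
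\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
Consider finitely many distinct hyperplanes \(a_j^\perp\) in \(\R^p\),
\(p\geq2\), with unit normals and positive weights summing to one, and put
\[
  \Phi(x)=\prod_j|a_j^\top x|^{w_j},
  \qquad g=\nabla\log\Phi .
\]
Liu proved that, for Haar-uniform \(U\), the squared cosine \(H\) of the
angle between \(U\) and \(g(U)\) has a Beta law that does not depend on the
arrangement.  We show that this is the order-zero case of two more general
theorems.

The first gives the conditional Gram matrix, given \(H\), of all reciprocal
products \(\prod_{i\in I}(a_i^\top U)^{-1}\) with linearly independent
normals.  Products spanning different flats are conditionally orthogonal,
and each flat contributes its absolute M\"obius number times a universal
measure built from two Beta variables.  The second concerns a Haar-random
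affine \(r\)-plane at unit distance from the origin, for any \(r\) below
the rank of the arrangement.  At a uniformly chosen critical point of
\(\log\Phi\) on that plane, the position and the gradient, read in the
frame of the plane, have an explicit joint law depending only on \(p\) and
\(r\).

The link between the two is a formula for the conditional curvatures of the
level sets of \(\Phi\).  At order one we obtain
\(\E[\sum_jw_j^2(a_j^\top U)^{-2}\mid H]=1/H\).  This gives a sharp
convex-order inequality that implies both the weighted strong polarization
inequality and the strong Gaussian product inequality.
\end{abstract}

\section{Introduction}
\label{sec:introduction}

Fix \(p\geq2\), pairwise nonparallel unit vectors
\(a_1,\ldots,a_k\in\R^p\), and positive weights \(w_1,\ldots,w_k\) with sum
one.  For a Haar-uniform point \(U\) of \(\sphere^{p-1}\), write
\[
  g(U)=\sum_{j=1}^kw_j\frac{a_j}{a_j^\top U},
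  \qquad
  N=\frac{g(U)}{\|g(U)\|},
  \qquad
  H=(U^\top N)^2=\frac1{\|g(U)\|^2}.
\]
The main theorem of Liu \cite[Theorem~2.1]{liu} states that
\begin{equation}
  H\sim\Beta\!\left(\frac12,\frac{p-1}2\right)
  \label{eq:liu}
\end{equation}
for all such data.  It is the spherical form of an identity conjectured by
Drton and Xiao \cite{drton-xiao} and proved by Pillai and Meng
\cite{pillai-meng}.  Liu also proves converses and extends \eqref{eq:liu}
to reciprocally integrable measures, and Y.~Liu and Wang \cite{liu-wang}
obtain Cauchy laws with data-dependent weights.  As \cite{liu} stresses,
\eqref{eq:liu} describes a single scalar observable.

We show that the universality extends well past that observable.  There is
a law of each order \(r\), and \eqref{eq:liu} is the case \(r=0\).  In the
curvature and section laws of higher order, the weights and the angles
between the hyperplanes still disappear.  The only trace of the arrangement
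is an integer computed from its lattice of flats.  At order zero this
integer is one, so it cannot be seen in \eqref{eq:liu}.

All of our results concern finite arrangements with positive weights.

\begin{enumerate}[label=\textup{(\roman*)}]
\item We compute the conditional second moments, given \(H\), of all
  reciprocal products indexed by independent sets of normals
  (Theorem~\ref{thm:gram}).  The entry indexed by the empty set is
  \eqref{eq:liu}.  At order one, the \(k\) variables
  \(\sqrt{w_jH}/(a_j^\top U)\) are conditionally orthonormal, however close
  the hyperplanes are to each other.
\item We replace the random point \(U\) by a random affine \(r\)-plane at
  unit distance from the origin, where \(r\) is less than the rank.  At a
  uniformly chosen critical point on that plane, position and gradient have
  an explicit universal joint law in the frame of the plane
  (Theorem~\ref{thm:section}).  The case \(r=0\) is again \eqref{eq:liu}.
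\item Given \(H\), the expected \(r\)th curvature of the level hypersurface
  through \(U\) is a universal function of \(H\) times a coefficient of the
  reduced characteristic polynomial (Theorem~\ref{thm:curvature}).
\item Given the angle, \((U,N)\) has the same moments through degree three
  as the pair in which the line of \(N\) is drawn from the normals
  independently of \(U\).  This fails in degree four
  (Corollary~\ref{cor:mimic}).
\item The polarization functional \(\sum_jw_j^2/(a_j^\top U)^2\) has
  conditional mean \(1/H\) and an explicit conditional variance
  (Theorem~\ref{thm:polarization}).
\end{enumerate}

The simplest higher-order instance of (iii) is the following.  If
\(\kappa_1,\ldots,\kappa_{p-1}\) are the principal curvatures at \(U\) of
the level hypersurface of \(\prod_j|a_j^\top x|^{w_j}\), then
\begin{equation}
  \E\bigl[(U^\top N)(\kappa_1+\cdots+\kappa_{p-1})\bigr]=\frac{k-1}2 .
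  \label{eq:intro-curvature}
\end{equation}

Item (v) connects the incidence law with a separate line of recent work.
Mart\'inez and Ortega-Moreno \cite{mom-polarization} proved the strong
polarization conjecture, and Galicer, Ortega-Moreno and Pinasco
\cite{galicer} proved its weighted form.  Ouimet and Greaves
\cite{ouimet-greaves} then proved the strong Gaussian product inequality,
which was generalized in \cite{mom-aomoto}.  Our algebraic input, a sum
over chambers, belongs to the same circle of ideas and goes back to
Aomoto--Forrester \cite{aomoto-forrester} and Varchenko
\cite{varchenko-bethe}.  We include a proof of it but do not claim it as
new.  Our contribution is its disintegration over the level sets of the
incidence angle, and the curvature, section and convex-order laws that
follow.

Section~\ref{sec:objects} states the two main theorems.
Section~\ref{sec:engine} proves the chamber identity, and
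Section~\ref{sec:mellin} derives the Gram law from it.
Section~\ref{sec:curvature} treats curvature, which is the input for the
proof of the section law in Section~\ref{sec:sections}.
Section~\ref{sec:convex} contains the inequalities.  The proofs use neither
\eqref{eq:liu} nor the Pillai--Meng theorem.

\section{The incidence hierarchy}
\label{sec:objects}

\subsection{Finite arrangements and their flats}

We keep the assumptions of the introduction.  They cover every finite field
in \cite{liu}, because \(g\) is unchanged when normals are rescaled, zero
weights are dropped, and parallel normals are merged.

Put \(\ell_j(x)=a_j^\top x\), and let \(\Omega\) be the set where no
\(\ell_j\) vanishes.  Its connected components are the \emph{chambers}.  On
\(\Omega\) define
\[
  \Phi=\prod_j|\ell_j|^{w_j},
  \qquad
  g=\nabla\log\Phi=\sum_jw_j\frac{a_j}{\ell_j},
  \qquad
  A=-\nabla^2\log\Phi=\sum_jw_j\frac{a_ja_j^\top}{\ell_j^2}.
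\]
These satisfy
\begin{equation}
  x^\top g(x)=1,
  \qquad
  A(x)x=g(x).
  \label{eq:euler}
\end{equation}

A \emph{flat} is a linear subspace spanned by some of the \(a_j\), and its
rank is its dimension.  The largest rank, denoted by \(\rho\), is the rank
of the arrangement.  The M\"obius function is defined by \(\mu(\{0\})=1\)
and \(\sum_{F'\subseteq F}\mu(F')=0\) for every flat \(F\neq\{0\}\).  Set
\begin{equation}
  b_r=\sum_{\dim F=r}|\mu(F)|,
  \qquad
  n_r=\sum_{j=0}^r(-1)^{r-j}b_j .
  \label{eq:whitney}
\end{equation}
The \(n_r\) are the absolute values of the coefficients of the reduced
characteristic polynomial.  For example, \(n_0=1\) and \(n_1=k-1\).

Let \(\mathcal I\) be the family of sets \(I\subseteq\{1,\ldots,k\}\),
including the empty set, for which \((a_i)_{i\in I}\) is linearly
independent.  Let \(F_I\) be the span of these vectors.  Define
\begin{equation}
  f_I(x)=\det\bigl[(a_i^\top a_j)_{i,j\in I}\bigr]^{1/2}
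         \prod_{i\in I}\frac{\sqrt{w_i}}{\ell_i(x)},
  \qquad
  Y_I=H^{|I|/2}f_I(U),
  \label{eq:monomials}
\end{equation}
with \(f_\varnothing=Y_\varnothing=1\).  Each \(Y_I\) is bounded.  Indeed,
fix a unit vector \(x_C\) in each chamber \(C\).  For \(x\in C\),
\[
  \|g(x)\|\geq x_C^\top g(x)=\sum_jw_j\frac{|\ell_j(x_C)|}{|\ell_j(x)|},
\]
so every \(1/(|\ell_j|\,\|g\|)\) is bounded on \(\Omega\).

Finally, write \(f(x)=(f_I(x))_{I\in\mathcal I}\), and let \(\Pi\) be the
orthogonal projection of \(\R^{\mathcal I}\) onto
\(\mathcal V=\Span\{f(x):x\in\Omega\}\).

\subsection{The conditional Gram law}

Let \(B_{a,b}\) and \(B'_{a',b'}\) denote independent Beta variables, with
the convention that a Beta variable with second parameter zero equals one.
Define finite measures on \((0,1)\) by
\begin{equation}
  \nu_{p,0}=\Beta\!\left(\frac12,\frac{p-1}2\right),
  \qquad
  \nu_{p,r}=2^{1-r}\,
  \Law\Bigl(B_{\frac r2,\frac{p-r}2}\,B'_{\frac{r+1}2,\frac{r-1}2}\Bigr)
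  \quad(1\leq r\leq p).
  \label{eq:nu}
\end{equation}
Each has a density, and \(\nu_{p,1}=\nu_{p,0}\).

\begin{theorem}[Conditional Gram law]
\label{thm:gram}
For all \(I,J\in\mathcal I\) and every bounded Borel function \(\varphi\),
\begin{equation}
  \E[Y_IY_J\,\varphi(H)]=\Pi_{IJ}\int\varphi\dd\nu_{p,|I|}.
  \label{eq:gram}
\end{equation}
Here \(\Pi_{IJ}=0\) unless \(F_I=F_J\), and the block of \(\Pi\) belonging
to a flat \(F\) is an orthogonal projection of rank \(|\mu(F)|\).  In
particular, every flat \(F\) of rank \(r\) satisfies
\begin{equation}
  \E\Bigl[\varphi(H)\sum_{I:F_I=F}Y_I^2\Bigr]
  =|\mu(F)|\int\varphi\dd\nu_{p,r}.
  \label{eq:flat-law}
\end{equation}
\end{theorem}

The choice \(F=\{0\}\) gives \eqref{eq:liu}.  A flat of rank one contains
only one normal, so with \(Y_j=Y_{\{j\}}\) we also get
\begin{equation}
  \E[Y_j\mid H]=0,
  \qquad
  \E[Y_iY_j\mid H]=\delta_{ij}.
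  \label{eq:orthonormal}
\end{equation}
Thus \eqref{eq:liu} remains true when Haar measure is reweighted by any of
the densities \((c_0+\sum_jc_jY_j)^2\) with \(c_0^2+\cdots+c_k^2=1\).

\subsection{The section law}

Fix \(0\leq r\leq\rho-1\) and put \(q=p-1-r\).  Split a Haar orthogonal
\(p\times p\) matrix as \(O=[\,e\;D\;D'\,]\), where the blocks have \(1\),
\(r\) and \(q\) columns.  Then
\[
  \mathcal P=\{e+D\xi:\xi\in\R^r\}
\]
is a Haar-random affine \(r\)-plane at unit distance from the origin.  A
\emph{critical point} is a point \(x\in\mathcal P\cap\Omega\) with
\(D^\top g(x)=0\).  Equivalently, \(\mathcal P\) is tangent at \(x\) to a
level hypersurface of \(\Phi\).  At such a point \eqref{eq:euler} gives
\(e^\top g(x)=1\), so
\begin{equation}
  x=e+D\xi,
  \qquad
  g(x)=e+D'\eta,
  \qquad
  \cos^2\angle(x,g(x))=\frac1{(1+\|\xi\|^2)(1+\|\eta\|^2)}
  \label{eq:xi-eta}
\end{equation}
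for unique \(\xi\in\R^r\) and \(\eta\in\R^q\).

\begin{theorem}[Universal section law]
\label{thm:section}
Let \(0\leq r\leq\rho-1\).  Almost surely there are exactly \(n_r\geq1\)
critical points.  If one of them is chosen uniformly at random, then
\begin{equation}
  (\xi,\eta)\overset d=
  \left(\frac{Z}{R_1\sin\theta},\ \frac{Z'}{R_2\cos\theta}\right).
  \label{eq:section-law}
\end{equation}
Here \(Z\in\R^r\) and \(Z'\in\R^q\) are standard Gaussian, \(R_1\) and
\(R_2\) have the \(\chi_2\) law, \(\theta\) is uniform on \((0,\pi/2)\),
and all five are independent.  In particular, the law of the incidence
angle at the chosen point depends only on \(p\) and \(r\).
\end{theorem}

When \(r=0\), the only critical point is the Haar point \(e\).  Since
\(R_2^2\cos^2\theta\sim\chi_1^2\), the theorem then says that
\(\|\eta\|^2\overset d=\chi^2_{p-1}/\chi_1^2\) with independent numerator
and denominator, which is \eqref{eq:liu}.  When \(r,q\geq1\), the common
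variable \(\theta\) couples \(\xi\) and \(\eta\), and the angle in
\eqref{eq:xi-eta} depends on their joint law.

\section{The chamber engine}
\label{sec:engine}

\subsection{Historical placement}

Both theorems rest on the map \(T(x)=x-g(x)\).  In one variable it is
Boole's transformation, which preserves Lebesgue measure \cite{boole}.  The
corresponding Jacobian identity for real arrangements is due to Aomoto and
Forrester \cite{aomoto-forrester}; it is the
\((\varnothing,\varnothing)\) entry of \eqref{eq:chamber} below.  Orlik and
Terao \cite{orlik-terao} showed that the span of the functions \(f_I\) has
dimension equal to the number of chambers.  For master functions without a
quadratic term, Varchenko \cite{varchenko-bethe} proved that the vectors
attached to distinct critical points are orthogonal, with squared norms
given by the Hessian.

Sums over the fibre \(T^{-1}(0)\) with inverse Jacobian weights are the key
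step in \cite{mom-polarization,galicer}, where they are evaluated by the
Euler--Jacobi theorem.  Mart\'inez and Ortega-Moreno \cite{mom-aomoto}
developed them into an interpolation formula and applied it to Gaussian
product inequalities, following \cite{ouimet-greaves}.
Proposition~\ref{prop:chamber} should be regarded as a matrix form of these
results.

We use two classical counting theorems; see \cite{stanley} for both.  A
\emph{broken circuit} is a minimal dependent set of indices with its least
element removed.
\begin{itemize}
\item (Whitney--Rota \cite{rota}.)  The number \((-1)^{\dim F}\mu(F)\)
  counts the sets \(I\in\mathcal I\) with \(F_I=F\) that contain no broken
  circuit.
\item (Zaslavsky \cite{zaslavsky}.)  The number of chambers is
  \(\sum_F|\mu(F)|\).  An affine arrangement in \(\R^r\) whose normals span
  \(\R^r\) has \((-1)^r\sum\mu\) bounded regions, where the sum is over its
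  poset of nonempty intersections.
\end{itemize}

\subsection{An orthogonality formulation}

\begin{proposition}[Chamber identity]
\label{prop:chamber}
The map \(T\) is a diffeomorphism from each chamber onto \(\R^p\), and for
every \(y\in\R^p\),
\begin{equation}
  \sum_{x:T(x)=y}\frac{f(x)f(x)^\top}{\det(\Id+A(x))}=\Pi .
  \label{eq:chamber}
\end{equation}
The projection \(\Pi\) has the block structure stated in
Theorem~\ref{thm:gram}.
\end{proposition}

\begin{proof}
On a chamber, \(\frac12\|x-y\|^2-\log\Phi(x)\) is strictly convex and tends
to \(+\infty\) at the boundary and at infinity.  Its unique critical point
is the unique solution of \(T(x)=y\) there.  The derivative of \(T\) is the
positive definite matrix \(\Id+A\), and the first assertion follows.

Let \(V(x)\) be the \(p\times k\) matrix with columns
\(\sqrt{w_j}\,a_j/\ell_j(x)\).  Expansion in principal minors gives
\[
  \det\{\Id_p+V(x)V(x')^\top\}
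  =\det\{\Id_k+V(x')^\top V(x)\}
  =f(x)^\top f(x').
\]
In particular, \(\|f(x)\|^2=\det(\Id+A(x))\).  Direct subtraction gives
\[
  T(x)-T(x')=\{\Id_p+V(x)V(x')^\top\}(x-x').
\]
If \(x\neq x'\) lie in the same fibre, the matrix on the right is singular,
so \(f(x)\perp f(x')\).  Each fibre therefore supplies
\(\sum_F|\mu(F)|\) nonzero orthogonal vectors in \(\mathcal V\).

For a flat \(F\), let \(\mathcal V_F\) be the span of the vectors
\((f_I(x))_{I:F_I=F}\), \(x\in\Omega\).  Its dimension equals that of the
span of the functions \(1/\ell_I\) with \(F_I=F\), where
\(\ell_I=\prod_{i\in I}\ell_i\).  Suppose that \(I\) contains a broken
circuit \(C\setminus\{c\}\), with \(c=\min C\).  Then \(c\notin I\), and
\(\ell_c=\sum_{i\in C\setminus\{c\}}t_i\ell_i\) with all \(t_i\neq0\).
Hence
\[
  \frac1{\ell_I}
  =\sum_{i\in C\setminus\{c\}}\frac{t_i}{\ell_{(I\setminus\{i\})\cup\{c\}}}.
\]
Each set on the right indexes a basis of \(F\) and has a smaller sum of
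indices than \(I\).  By iteration, the sets without broken circuits span,
so \(\dim\mathcal V_F\leq|\mu(F)|\).

Since \(\mathcal V\subseteq\bigoplus_F\mathcal V_F\), the two dimension
bounds force \(\mathcal V=\bigoplus_F\mathcal V_F\) and
\(\dim\mathcal V_F=|\mu(F)|\).  This is the block structure.  They also
show that the vectors \(f(x)/\|f(x)\|\) from one fibre form an orthonormal
basis of \(\mathcal V\), which is \eqref{eq:chamber}.
\end{proof}

\begin{corollary}[Integral form]
\label{cor:integral}
Let \(I,J\in\mathcal I\) and \(m=(|I|+|J|)/2\).  For \(t>0\) and
\(\psi\in L^1(\R^p)\),
\begin{equation}
  \int_\Omega f_I(x)f_J(x)\,\psi(x-tg(x))\dd x
  =t^{-m}\,\Pi_{IJ}\int_{\R^p}\psi(y)\dd y .
  \label{eq:integral}
\end{equation}
\end{corollary}

\begin{proof}
For \(t=1\), substitute \(y=T(x)\) in each chamber and apply
\eqref{eq:chamber}.  The integrals converge absolutely because
\(|f_If_J|\leq\det(\Id+A)\).  For general \(t\), substitute
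\(x=\sqrt t\,x'\).  Then \(x-tg(x)=\sqrt t\,T(x')\) and
\(f_I(x)=t^{-|I|/2}f_I(x')\).
\end{proof}

\section{The Gaussian--Mellin proof}
\label{sec:mellin}

\subsection{From fibres to level sets of the angle}

\begin{proof}[Proof of Theorem~\ref{thm:gram}]
Let \(X=RU\) be standard Gaussian in \(\R^p\), with \(R\sim\chi_p\)
independent of \(U\).  By \eqref{eq:euler},
\[
  \|x-tg(x)\|^2=\|x\|^2-2t+t^2\|g(x)\|^2 .
\]
Taking \(\psi\) in \eqref{eq:integral} to be the standard Gaussian density
gives
\begin{equation}
  \E\bigl[f_I(X)f_J(X)\,e^{-t^2\|g(X)\|^2/2}\bigr]=t^{-m}e^{-t}\,\Pi_{IJ}.
  \label{eq:laplace}
\end{equation}
For \(s>0\), multiply by \(t^{2s+2m-1}\) and integrate over \(t>0\).  By
homogeneity,
\[
  f_I(X)f_J(X)\|g(X)\|^{-2s-2m}=R^{2s}\,Y_IY_JH^s .
\]
This variable is integrable, so Fubini's theorem applies and yields
\[
  2^{s+m-1}\Gamma(s+m)\,\E[R^{2s}]\,\E[Y_IY_JH^s]=\Gamma(2s+m)\,\Pi_{IJ}.
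\]
Insert \(\E R^{2s}=2^s\Gamma(s+p/2)/\Gamma(p/2)\) and use the duplication
formula:
\begin{equation}
  \E[Y_IY_JH^s]
  =\Pi_{IJ}\,\frac{\Gamma(p/2)}{\sqrt\pi}\,
   \frac{\Gamma(s+\frac m2)\,\Gamma(s+\frac{m+1}2)}
        {\Gamma(s+m)\,\Gamma(s+\frac p2)} .
  \label{eq:mellin}
\end{equation}
If \(\Pi_{IJ}\neq0\), then \(m=|I|=|J|\).  The Beta moment formula and the
identity \(\Gamma(\frac m2)\Gamma(\frac{m+1}2)=2^{1-m}\sqrt\pi\,\Gamma(m)\)
for \(m\geq1\) show that the factor multiplying \(\Pi_{IJ}\) is
\(\int h^s\,\nu_{p,m}(\mathrm dh)\).  The same holds for \(m=0\), where
\(\Gamma(s)\) cancels.

A finite signed measure on \((0,1]\) is determined by its moments of orders
\(1,2,\ldots\), so \eqref{eq:gram} follows.  Taking the trace of the block
of \(F\) gives \eqref{eq:flat-law}.
\end{proof}

\subsection{How far the normal imitates an independent direction}

Draw an index \(j\) with probability \(w_j\), independently of \(U\), and
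put
\[
  N_*=\operatorname{sign}(a_j^\top U)\,a_j,
  \qquad
  H_*=(U^\top N_*)^2 .
\]
The line spanned by \(N_*\) is independent of \(U\), and \eqref{eq:liu}
says that \(H\overset d=H_*\).  The agreement extends to observables that
are not rotation invariant.

\begin{corollary}[Agreement through degree three]
\label{cor:mimic}
For every polynomial \(P\) on \(\R^p\times\R^p\) of total degree at most
three, and every bounded Borel \(\varphi\),
\[
  \E[P(U,N)\varphi(H)]=\E[P(U,N_*)\varphi(H_*)].
\]
Explicitly, with \(M=\sum_jw_ja_ja_j^\top\),
\[
  \E[NN^\top\mid H]=M,
  \quad
  \E[UN^\top\mid H]=\sqrt H\,M,
  \quad
  \E[UU^\top\mid H]=HM+\frac{1-H}{p-1}(\Id-M).
\]
The statement is false in general for degree four.
\end{corollary}

\begin{proof}
Both pairs change sign under \(U\mapsto-U\), so monomials of odd degree
contribute zero.  Degree zero is \eqref{eq:liu}.

For degree two, write \(g=\sum_j\sqrt{w_j}\,f_{\{j\}}a_j\) and \(x=y+tg\),
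where \(y=x-tg(x)\).  Apply \eqref{eq:integral} with \(|I|,|J|\leq1\),
taking \(\psi\) to be the Gaussian density times a monomial in \(y\).  The
expectations of
\[
  g(X)g(X)^\top,\qquad Xg(X)^\top,\qquad XX^\top,
\]
each multiplied by \(e^{-t^2\|g(X)\|^2/2}\), are then
\(t^{-1}e^{-t}M\), \(e^{-t}M\) and \(e^{-t}(\Id+tM)\).

Let \(P\) be a quadratic monomial of degree \(d\) in its second argument.
Integrating against \(t^{2s+d-1}\dd t\), as in the preceding proof, shows
that \(\E[P(U,N)H^s]\) is an affine function of \(M\) whose coefficients
depend only on \(P\), \(p\) and \(s\).  It therefore equals the
\(w\)-average of its values for the \(k\) arrangements consisting of a
single hyperplane \(a_j^\perp\).  That average is \(\E[P(U,N_*)H_*^s]\),
and moments again determine the measures.  The explicit formulas are
immediate for \((U,N_*)\).

For the last assertion, take the first two coordinate hyperplanes.  Then
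\(\E[N_1^2N_2^2]>0\), whereas the same monomial vanishes at \(N_*\).
\end{proof}

\section{Curvature of the level sets}
\label{sec:curvature}

For a quadratic form on a Euclidean space, let \(\sigma_r\) denote the
\(r\)th elementary symmetric function of its eigenvalues.  Write \(A|_L\)
for the restriction of the form \(A\) to a subspace \(L\).  The principal
curvatures \(\kappa_i\) at \(U\) of the level hypersurface of \(\Phi\),
oriented by \(N\), are the eigenvalues of \(\sqrt H\,A(U)|_{N^\perp}\).  We
also need
\[
  S=A-gg^\top=-\Phi^{-1}\nabla^2\Phi .
\]
By \eqref{eq:euler}, \(S(x)x=0\).  The forms \(S\) and \(A\) agree on
\(g^\perp\).

The numbers \(n_r\) are the projective degrees of the complex gradient map
of the arrangement \cite{dimca-papadima,huh}, and the \(b_r\) are sums of
conic intrinsic volumes of the chambers \cite{klivans-swartz}.  It is
therefore natural to meet them in total curvature integrals.  The next
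theorem shows that \(n_r\) determines the mean of the \(r\)th curvature at
almost every value of the angle.

\begin{theorem}[Conditional curvature law]
\label{thm:curvature}
For \(0\leq r\leq p-1\) and every bounded Borel \(\varphi\),
\begin{align}
  \E\bigl[H^r\sigma_r(S(U))\,\varphi(H)\bigr]
  &=n_r\int\varphi\dd\nu_{p,r},
  \label{eq:curv-S}\\
  \E\bigl[H^r\sigma_r(A(U)|_{N^\perp})\,\varphi(H)\bigr]
  &=n_r\int\varphi\dd\nu_{p,r+1}.
  \label{eq:curv-A}
\end{align}
\end{theorem}

\begin{proof}
Complete \(\omega=(\sqrt{w_j})_j\) to an orthonormal basis
\(\omega,\epsilon_1,\ldots,\epsilon_{k-1}\) of \(\R^k\).  With \(V\) as in
the proof of Proposition~\ref{prop:chamber}, put \(z_i=V\epsilon_i\).
Since \(g=V\omega\) and \(A=VV^\top\), we have \(S=\sum_iz_iz_i^\top\).
Write \(z_J=\bigwedge_{i\in J}z_i\).  The Cauchy--Binet formula gives
\[
  P_r:=\sum_{|J|=r}\|z_J\|^2=\sigma_r(S),
  \qquad
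  P_r':=\sum_{|J|=r}\|g\wedge z_J\|^2=\|g\|^2\sigma_r(A|_{g^\perp}),
\]
and, with \(P_{-1}'=0\),
\begin{equation}
  \sum_{|I|=r}f_I^2=\sigma_r(A)=P_r+P'_{r-1}.
  \label{eq:split}
\end{equation}

A wedge product of \(m\) vectors of the form \(V\epsilon\), with each
\(\epsilon\) constant, is a linear combination of the \(f_I\) with
\(|I|=m\), with constant multivector coefficients.  Thus \(P_r\) is a
constant-coefficient quadratic form in \((f_I)_{|I|=r}\), and \(P_r'\) is
one in \((f_I)_{|I|=r+1}\).  For such a form \(P=\sum C_{IJ}f_If_J\), put
\[
  \langle P\rangle
  :=\sum_{I,J}C_{IJ}\Pi_{IJ}
  =\sum_{x:T(x)=0}\frac{P(x)}{\det(\Id+A(x))},
\]
where the equality is \eqref{eq:chamber}.  Theorem~\ref{thm:gram} now gives
\eqref{eq:curv-S} and \eqref{eq:curv-A} with the constants
\(\langle P_r\rangle\) and \(\langle P_r'\rangle\) in place of \(n_r\).

It remains to identify these constants.  If \(T(x)=0\), then \(g(x)=x\),
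and \(\|x\|=1\) by \eqref{eq:euler}.  Since \(S(x)x=0\),
\[
  P_r(x)=\sigma_r(S|_{x^\perp})=\sigma_r(A|_{g^\perp})=P_r'(x).
\]
Hence \(\langle P_r\rangle=\langle P_r'\rangle\).  The blocks of \(\Pi\) of
rank-\(r\) flats have total trace \(b_r\), so \eqref{eq:split} gives
\(b_r=\langle P_r\rangle+\langle P_{r-1}\rangle\) for \(r\geq1\).  As
\(\langle P_0\rangle=1\), induction gives \(\langle P_r\rangle=n_r\).
\end{proof}

Taking \(r=1\) and \(\varphi=1\) in \eqref{eq:curv-A} proves
\eqref{eq:intro-curvature}, because \(\nu_{p,2}\) has mass \(1/2\).

\section{The random-section proof}
\label{sec:sections}

The law of \((\xi,\eta)\) is invariant under \(O(r)\times O(q)\), because
\(D\) and \(D'\) may be multiplied on the right by orthogonal matrices.  It
is therefore determined by the law of \((\|\xi\|,\|\eta\|)\).  For \(r=0\),
Theorem~\ref{thm:section} thus follows from the order-zero case of
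Theorem~\ref{thm:gram}.  In this section we assume \(1\leq r\leq\rho-1\).
We first show that the law is the same for all arrangements, and then
compute it for one of them.

\subsection{Counting the critical points}

The correspondence between critical points and bounded regions is
classical \cite{varchenko-critical}.

\begin{lemma}
\label{lem:count}
Almost surely, \(D^\top A(x)D\) is positive definite for all
\(x\in\Omega\), and there are exactly \(n_r\geq1\) critical points.
\end{lemma}

\begin{proof}
Almost surely, the vectors \((D^\top a_i)_{i\in I}\) are independent for
every \(I\in\mathcal I\) with \(|I|\leq r\), and the vectors
\(([\,e\;D\,]^\top a_i)_{i\in I}\) are independent for every
\(I\in\mathcal I\) with \(|I|=r+1\).  The \(D^\top a_j\) then span
\(\R^r\), which gives positive definiteness.  Moreover,
\(F^\perp\cap\mathcal P\) has codimension \(\dim F\) in \(\mathcal P\) if
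\(\dim F\leq r\), and is empty otherwise.

The arrangement induced on \(\mathcal P\) therefore has as its intersection
poset the flats of rank at most \(r\).  By Zaslavsky's theorem it has
\(n_r\) bounded regions.  There is at least one, since \(r+1\) hyperplanes
with independent normals bound a simplex in \(\mathcal P\).

On a bounded region, \(\log\Phi\) is strictly concave and tends to
\(-\infty\) at the boundary, so it has exactly one critical point.  An
unbounded region has a recession direction \(d\neq0\).  At each of its
points the ratios \(\ell_j(d)/\ell_j(x)\) are nonnegative and not all zero.
Thus \(d^\top g(x)>0\), and the region contains no critical point.
\end{proof}

\subsection{From sections to the sphere}

Given \(U\), let \(K\) be a Haar-random \(r\)-dimensional subspace of
\(N^\perp\), and put \(c=\|\proj_{K^\perp}U\|\).  Since \(N\in K^\perp\),
we have \(c\geq\sqrt H>0\).  The next lemma is a formula of Kac--Rice type.

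\begin{lemma}
\label{lem:kac-rice}
There is a constant \(C_{p,r}\), depending only on \(p\) and \(r\), such
that for every Borel \(\varphi\geq0\),
\begin{equation}
  n_r\,\E\varphi\!\left(\frac1{1+\|\xi\|^2},\frac1{1+\|\eta\|^2}\right)
  =C_{p,r}\,
  \E\!\left[H^{r/2}c^{\,r-p}\det(A(U)|_K)\,
    \varphi\!\left(c^2,\frac H{c^2}\right)\right].
  \label{eq:kac-rice}
\end{equation}
\end{lemma}

\begin{proof}
For a unit vector \(u\) and an orthonormal \(r\)-frame \(D\), write
\(c=c(u,D)=\|u-DD^\top u\|\).  Let \(\mathcal O\) be the open set of pairs
\((u,D)\) with \(u\in\Omega\), \(c>0\) and \(\det(D^\top A(u)D)>0\).  Fix
\(\psi\in C_c(\mathcal O)\).  Let
\(\delta_\varepsilon(v)=\varepsilon^{-r}\delta_1(v/\varepsilon)\), where
\(\delta_1\) is a continuous compactly supported probability density on
\(\R^r\).  With \(x=e+D\zeta\), consider
\[
  J_\varepsilon
  =\E\int_{\R^r}\psi\!\left(\frac x{\|x\|},D\right)
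    \det(D^\top A(x)D)\,\delta_\varepsilon(D^\top g(x))\dd\zeta .
\]
We evaluate the limit as \(\varepsilon\downarrow0\) in two ways.

The derivative of \(\zeta\mapsto D^\top g(x)\) is \(-D^\top A(x)D\).  Hence
\((e,D,\zeta)\mapsto(e,D,D^\top g(x))\) is a local diffeomorphism near the
compact set on which \(\psi\) is supported.  A partition of unity and a
change of variables give
\begin{equation}
  J_\varepsilon\longrightarrow
  \E\sum_{x\text{ critical}}\psi\!\left(\frac x{\|x\|},D\right).
  \label{eq:first-limit}
\end{equation}

For the second evaluation, fix \(D\).  Then \(e\) is uniform on the unit
sphere orthogonal to \(D\), and \((e,\zeta)\mapsto u=x/\|x\|\) is a
diffeomorphism onto \(\{c>0\}\), with \(x=u/c\).  In the coordinates
\(y=s(e+D\zeta)\), \(s>0\), Lebesgue measure on \(\R^p\) is proportional to
\(s^{p-1}\dd s\dd e\dd\zeta\), and \(\|y\|=s/c\).  Comparison with polar
coordinates gives \(\mathrm de\dd\zeta=C_1c^{-p}\dd u\).  By homogeneity,
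\[
  J_\varepsilon
  =C_1\,\E\bigl[\psi(U,D)\,c^{2r-p}\det(D^\top A(U)D)\,
     \delta_\varepsilon(cH^{-1/2}D^\top N)\bigr],
\]
where now \(U\) and \(D\) are independent and Haar distributed.  Given
\(U\), write
\[
  D=D_0(\Id-vv^\top)^{1/2}+Nv^\top,
  \qquad v=D^\top N .
\]
By invariance under the orthogonal group of \(N^\perp\), the matrix \(D_0\)
is a Haar frame in \(N^\perp\), independent of \(v\).  The vector \(v\) is
distributed as the first \(r\leq p-1\) coordinates of a Haar point, so it
has a density that is continuous at zero, with value \(C_2>0\) there.
Substitute \(v=\varepsilon v'\).  Since \(c\) is bounded below on the
support of \(\psi\), dominated convergence gives
\begin{equation}
  J_\varepsilon\longrightarrow
  C_1C_2\,\E\bigl[\psi(U,D_0)\,H^{r/2}c(U,D_0)^{r-p}
     \det(D_0^\top A(U)D_0)\bigr].
  \label{eq:second-limit}
\end{equation}

The limits \eqref{eq:first-limit} and \eqref{eq:second-limit} thus define
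the same Radon measure on \(\mathcal O\).  Neither expression charges the
complement of \(\mathcal O\): the first by Lemma~\ref{lem:count}, and the
second because \(c(U,D_0)>0\) and the determinant appears as a factor.
They consequently agree for every Borel \(\psi\geq0\).  At a critical point
\(x=u/c\), we have \(1+\|\xi\|^2=c^{-2}\) and
\(1+\|\eta\|^2=c^2\|g(u)\|^2\).  This proves \eqref{eq:kac-rice} with
\(C_{p,r}=C_1C_2\).
\end{proof}

\subsection{Removing the arrangement}

\begin{proposition}
\label{prop:universal}
The law of \((\xi,\eta)\) depends only on \(p\) and \(r\).
\end{proposition}

\begin{proof}
Almost surely \(H<1\), so we can write
\(U=\sqrt H\,N+\sqrt{1-H}\,\tau\) with a unit vector \(\tau\perp N\).  Put
\[
  L=\{U,N\}^\perp,
  \qquad
  z=\|\proj_K\tau\|^2 .
\]
The variable \(z\) is independent of \(U\), its law depends only on \(p\)
and \(r\), and \(c^2=1-(1-H)z\).

Choose an orthonormal basis of \(N^\perp\) consisting of \(\tau\) and a
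basis of \(L\).  In this basis, let \(\lambda\) be the sum of the principal
\(r\times r\) minors of \(A(U)|_{N^\perp}\) that omit \(\tau\), and let
\(\lambda'\) be the sum of those that include \(\tau\).  Both are
nonnegative.

Given \(U\) and \(z\), the law of \(K\) is invariant under sign changes of
the basis vectors and under permutations of the basis of \(L\).  Hence
products of distinct Pl\"ucker coordinates of \(K\) have conditional mean
zero.  The squared coordinates involving \(\tau\) have equal means and sum
to \(z\), and the others have equal means and sum to \(1-z\).  By
Cauchy--Binet,
\begin{equation}
  \E\bigl[\det(A(U)|_K)\mid U,z\bigr]
  =\frac{z}{\binom{p-2}{r-1}}\,\lambda'
   +\frac{1-z}{\binom{p-2}{r}}\,\lambda .
  \label{eq:plucker}
\end{equation}
When \(r=p-1\), we have \(z=1\) and the second term is omitted.

Next write \(\tau=\sqrt{1-H}\,U+\sqrt H\,\tau_0\).  Then \(\tau_0\) and the
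basis of \(L\) form an orthonormal basis of \(U^\perp\).  Recall that
\(S(U)U=0\), and that \(S=A\) on \(N^\perp\).  The matrix of
\(A|_{N^\perp}\) is therefore obtained from that of \(S|_{U^\perp}\) by
multiplying the row and the column of \(\tau_0\) by \(\sqrt H\).  It
follows that
\[
  \sigma_r(A|_{N^\perp})=\lambda+\lambda',
  \qquad
  \sigma_r(S)=\lambda+\frac{\lambda'}H .
\]
By Theorem~\ref{thm:curvature}, the conditional expectation of each left
side given \(H\) is finite and equals \(n_r\) times a function of
\((p,r,H)\).  Since \(H<1\), the linear system can be solved, and the same
is true of \(\E[\lambda\mid H]\) and \(\E[\lambda'\mid H]\).

Insert \eqref{eq:plucker} into \eqref{eq:kac-rice} and condition on
\((H,z)\).  The right side becomes \(n_r\) times a quantity depending only
on \(p\), \(r\) and \(\varphi\).  Dividing by \(n_r\geq1\) completes the
proof.
\end{proof}

\subsection{A Gaussian simplex}

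\begin{proof}[Proof of Theorem~\ref{thm:section}]
By Proposition~\ref{prop:universal}, we may compute the law for any
arrangement of rank greater than \(r\), including a random one independent
of \(O\).  Take \(r+1\) equal weights, and take as normals the rows of an
\((r+1)\times p\) standard Gaussian matrix.  The lengths of the rows do not
affect \(g\).  After multiplication by \(O\) the matrix is still standard
Gaussian.  Write it as \([\,b\;G\;G'\,]\), with blocks of \(1\), \(r\) and
\(q\) columns.

The polar decomposition \(G=O_1W^{1/2}\) has independent factors: a Haar
frame \(O_1\), and an \(r\times r\) Wishart matrix \(W\) with \(r+1\)
degrees of freedom.  Using an independent sign, complete \(O_1\) to a Haar
orthogonal matrix \([\,v\;O_1\,]\).  Then
\[
  \gamma=v^\top b,
  \qquad
  Z_1=O_1^\top b,
  \qquad
  Z'=G'^\top v
\]
are independent standard Gaussians, jointly independent of \((v,O_1,W)\).

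There is one bounded region, and hence one critical point.  Put
\(\ell=b+G\xi\) there, and read quotients of vectors coordinatewise.  By
\eqref{eq:xi-eta},
\[
  G^\top(w/\ell)=0,
  \qquad
  b^\top(w/\ell)=1,
  \qquad
  G'^\top(w/\ell)=\eta .
\]
The first two equations give \(w/\ell=v/\gamma\), that is,
\(\ell=\gamma\,w/v\).  Therefore
\begin{equation}
  \xi=W^{-1/2}(\gamma C-Z_1),
  \qquad
  \eta=\frac{Z'}\gamma,
  \qquad
  C:=O_1^\top(w/v).
  \label{eq:simplex}
\end{equation}

The law of \(C\) is orthogonally invariant in \(\R^r\), and
\(1+\|C\|^2=\sum_jw_j^2/v_j^2\).  The order-zero case of
Theorem~\ref{thm:gram}, applied to the coordinate hyperplanes of
\(\R^{r+1}\), gives \((1+\|C\|^2)^{-1}\sim\Beta(1/2,r/2)\).  We may
therefore replace \(C\) by \(Z_0/\gamma'\), where \(Z_0\in\R^r\) and
\(\gamma'\in\R\) are new independent standard Gaussians.

Write \((|\gamma|,|\gamma'|)=R_2(\cos\theta,\sin\theta)\).  Given
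\((\gamma,\gamma')\), the vector \(\gamma Z_0/\gamma'-Z_1\) is centered
Gaussian with covariance \(\Id/\sin^2\theta\).  The sign of \(\gamma\) can
be absorbed into \(Z'\).  Thus
\[
  (\xi,\eta)\overset d=
  \left(\frac{W^{-1/2}Z}{\sin\theta},\ \frac{Z'}{R_2\cos\theta}\right),
\]
with \(W,Z,Z',R_2,\theta\) independent.  By the Wishart integral, the
density of \(W^{-1/2}Z\) at \(y\in\R^r\) is proportional to
\[
  \E\bigl[(\det W)^{1/2}e^{-y^\top Wy/2}\bigr]
  \propto\det(\Id+yy^\top)^{-(r+2)/2}
  =(1+\|y\|^2)^{-(r+2)/2}.
\]
The density of \(Z/R_1\) is proportional to the same function, which proves
\eqref{eq:section-law}.
\end{proof}

\begin{example}[Random lines in three dimensions]
Let \(p=3\), \(r=1\) and \(k\geq2\).  The random line has \(k-1\) critical
points.  By \eqref{eq:section-law}, the density of \((\xi,\eta)\) is
\[
  \frac1{4\pi}\int_0^1(L_1L_2)^{-3/2}\dd s,
  \qquad
  L_1=1+s\xi^2,
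  \quad
  L_2=1+(1-s)\eta^2 .
\]
An antiderivative of the integrand is
\(2(\eta^2L_1-\xi^2L_2)\Delta^{-2}(L_1L_2)^{-1/2}\), where
\(\Delta=\xi^2+\eta^2+\xi^2\eta^2\).  Consequently the angles
\(\alpha=\angle(e,x)\) and \(\beta=\angle(e,g(x))\) have joint density
\[
  \frac2\pi\,\frac{\cos\alpha+\cos\beta}{(1+\cos\alpha\cos\beta)^2},
  \qquad 0<\alpha,\beta<\frac\pi2 .
\]
The incidence cosine is \(\cos\alpha\cos\beta\).
\end{example}

\section{Convex order and polarization}
\label{sec:convex}

Let
\[
  Q(u)=\sum_{j=1}^k\frac{w_j^2}{(a_j^\top u)^2}.
\]
For orthonormal normals \(Q=1/H\), and \eqref{eq:liu} becomes the Dirichlet
reciprocal identity of \cite{liu}.  For general normals the two variables
differ.  Orders one and two of the Gram law measure the difference.

\subsection{Conditional mean and variance}

In each flat \(F\) of rank two, choose polar coordinates, and let
\(\theta_i\) be the polar angle of \(a_i\in F\).  Put
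\(w(F)=\sum_{a_i\in F}w_i\) and
\[
  \mathcal E
  =\sum_{\dim F=2}\frac1{w(F)}\sum_{a_i\in F}w_i
   \Bigl\{\sum_{a_j\in F,\ j\neq i}w_j\cot(\theta_j-\theta_i)\Bigr\}^2 .
\]

\begin{theorem}[Conditional polarization identities]
\label{thm:polarization}
Almost surely, \(\E[Q(U)\mid H]=1/H\).  Moreover, for every bounded Borel
\(\varphi\),
\begin{equation}
  \E\bigl[\{HQ(U)-1\}^2\varphi(H)\bigr]
  =4\,\mathcal E\int\varphi\dd\nu_{p,2}.
  \label{eq:variance}
\end{equation}
In particular, \(Q(U)=1/H\) almost surely if and only if \(\mathcal E=0\).
\end{theorem}

\begin{proof}
Since \(HQ(U)=\sum_jw_jY_j^2\), the first claim follows from
\eqref{eq:orthonormal}.

For two normals in a flat \(F\) of rank two, put
\[
  \widetilde f_{ij}
  =\frac{\sqrt{w_iw_j}\,\sin(\theta_j-\theta_i)}{\ell_i\ell_j}
  =\pm f_{\{i,j\}},
  \qquad
  c_{ij}=\sqrt{w_iw_j}\,\cot(\theta_j-\theta_i).
\]
Then \(\|g\|^2-Q=2\sum_{i<j}c_{ij}\widetilde f_{ij}\).  Within each \(F\),
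regard the antisymmetric arrays \(\widetilde f\) and \(c\) as bivectors.
By Theorem~\ref{thm:gram}, the left side of \eqref{eq:variance} equals
\(4\sum_F\|\widetilde\Pi_Fc\|^2\int\varphi\dd\nu_{p,2}\), where
\(\widetilde\Pi_F\) is the orthogonal projection onto the span of the
bivectors \(\widetilde f(x)\).

If \(\proj_Fx\) has polar coordinates \((s,\phi)\), then
\[
  \widetilde f_{ij}(x)
  =s^{-2}\sqrt{w_iw_j}\,\{\tan(\theta_j-\phi)-\tan(\theta_i-\phi)\}.
\]
So the span lies in \(\omega_F\wedge\R^{k_F}\), where \(k_F\) is the number
of normals in \(F\) and \(\omega_F=(\sqrt{w_i})_{a_i\in F}\).  Both spaces
have dimension \(k_F-1=|\mu(F)|\), so they coincide.  The squared norm of
the projection of \(c\) onto this space is
\(\|\omega_F\|^{-2}\sum_i(\sum_{j\neq i}\sqrt{w_j}\,c_{ij})^2\), which is
the term of \(\mathcal E\) indexed by \(F\).
\end{proof}

\subsection{The resulting inequalities}

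\begin{corollary}[Convex-order polarization]
\label{cor:convex}
Let \(B\sim\Beta(1/2,(p-1)/2)\).  For every convex
\(\Psi:(0,\infty)\to[0,\infty)\) and every \(\lambda>1\),
\begin{equation}
  \E\Psi(Q(U))\geq\E\Psi(1/B),
  \qquad
  \Prb\{Q(U)\leq\lambda\}\geq\E\Bigl(1-\frac1{\lambda B}\Bigr)_+>0 .
  \label{eq:convex}
\end{equation}
The first inequality is an equality for orthonormal normals.  If parallel
unit normals are allowed, both inequalities remain true provided that
\(\Psi\) is also nonincreasing.
\end{corollary}

\begin{proof}
Apply the conditional Jensen and Markov inequalities given \(H\), and use
\(H\overset d=B\).  For the last assertion, note that merging parallel
normals and adding their weights can only increase \(Q\).
\end{proof}

\begin{remark}[Weighted strong polarization]
The function \(Q\) is lower semicontinuous on the sphere.  Letting
\(\lambda\downarrow1\) therefore gives a unit vector with \(Q(u)\leq1\),
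which is \cite[Theorem~1]{galicer}.  Beyond existence, \eqref{eq:convex}
bounds the Haar measure of \(\{Q\leq\lambda\}\) from below, uniformly in
the number of hyperplanes, their positions and their weights.
\end{remark}

\begin{remark}[The Gaussian product inequality]
Every centered Gaussian vector with unit variances can be realized as
\(X_j=a_j^\top X\), where \(X=RU\) is standard Gaussian in some \(\R^p\)
with \(p\geq2\).  Given \(t_j>0\), put \(t=\sum_jt_j\) and \(w_j=t_j/t\).
Apply \eqref{eq:convex} to the decreasing convex function
\(\Psi(y)=\E e^{-t^2y/(2R^2)}\).  By \eqref{eq:laplace},
\(\E\Psi(1/B)=e^{-t}\), so
\[
  \E\prod_je^{-t_j^2/(2X_j^2)}
  \geq e^{-t}=\prod_j\E e^{-t_j^2/(2X_j^2)} .
\]
Integration against \(\prod_jt_j^{\alpha_j-1}\dd t_j\) gives
\(\E\prod_j|X_j|^{\alpha_j}\geq\prod_j\E|X_j|^{\alpha_j}\) for all
\(\alpha_j>0\), the inequality of Ouimet and Greaves
\cite{ouimet-greaves}.  This deduction uses only mixtures of exponentials,
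whereas \eqref{eq:convex} also covers test functions such as
\((\lambda-y)_+\).
\end{remark}

\section{Discussion and open problems}
\label{sec:discussion}

The Beta incidence law is one entry of the matrix identity
\eqref{eq:gram}.  The blocks of rank one give the conditional second
moments of \((U,N)\) and the conditional mean of the polarization
functional.  The blocks of rank two give its conditional variance.  The
blocks of ranks \(r\) and \(r+1\) together determine the law on random
\(r\)-planes.  In that last step the integer \(n_r\) appears once as a
curvature constant and once as the number of critical points, and its
cancellation is the reason the section law is universal.

We leave three questions open.

\begin{enumerate}
\item Corollary~\ref{cor:convex} is a convex-order comparison.  For
  Gaussian variables \(X_j\) with mean zero and unit variance, is
  \(\Prb\{\sum_jw_j^2/X_j^2\leq\lambda\}\) minimized by independence for
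  every \(\lambda>0\)?
\item For infinite arrangements the numbers \(n_r\) can be infinite.  Does
  Theorem~\ref{thm:section} have a counterpart for the reciprocally
  integrable measures of \cite{liu}?
\item Theorem~\ref{thm:curvature} gives two families of rotation-invariant
  functions of \((u,g(u),A(u))\) whose conditional means depend only on the
  lattice of flats.  Is every continuous invariant with this property a
  linear combination of them, with coefficients depending on \(H\)?
\end{enumerate}

\end{document}
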